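# Approximation Thresholds for Minimizing Uncertainty in Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Dalvi, Parameswaran and Rastogi asked which outputs of a probabilistic AND/OR pipeline a human should inspect so that the least uncertainty remains. They proved the problem intractable on general dags. We study how well it can be approximated, and obtain matching upper and lower bounds.

For a single query, we consider pipelines whose $m$ outputs all have probability close to $1/2$. On these, the best polynomial-time ratio is $2$ for randomized algorithms (in expectation, unless NP = RP) and asymptotically $m-1$ for deterministic algorithms (unless P = NP). Both lower bounds use only OR nodes.

For $k$ queries, we consider AND pipelines and depth-two OR pipelines. On these, $O(2^k/\varepsilon)$ queries found in polynomial time come within a factor $1+\varepsilon$ of the best $k$ queries. Unless FPT = W[1], no computable budget of $o(2^k)$ queries lets an efficient deterministic algorithm come within even $n^{1-\varepsilon}$, where $n$ is the number of nodes.

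## 1 Introduction

The outputs of a data pipeline share intermediate results, so checking one of them also tells us about the others. Dalvi, Parameswaran and Rastogi [5] turned this observation into an optimization problem, Best-$k$: select $k$ outputs whose inspection minimizes the expected total variance of all the outputs. They solved Best-1 exactly on trees, AND dags and depth-two OR dags. For trees of depth two, they showed how to match the best $k$ queries using $2k$ queries.

We ask how far these guarantees extend. *What ratio can be achieved for Best-1 on the remaining dags, and how many extra queries does Best-k need beyond trees?* The following example shows what is at stake in the first question.

**Example 1.1.** *Take a root $z$ of probability $1/2$ and a root $t$ of very small probability $\tau$. The outputs $l_1,\dots,l_m$ are OR nodes of confidence 1, each with parent $z$.*

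*(a) Make $t$ a second parent of $l_1$ only. Querying $l_2$ leaves uncertainty about $\tau/2$. Querying $l_1$ leaves about $(m-1)\tau/2$.*

*(b) Instead, connect $t$ to every output except $l_1$, each time through a separate node of small confidence $\gamma$. Querying $l_1$ leaves about $(m-1)\gamma\tau/2$. Any other output leaves about $(2m-3)\gamma\tau/2$.*

In (a), picking the exceptional output costs a factor $m-1$. In (b), missing it costs a factor of almost 2. We show that the exceptional output can be hidden, using only OR nodes, so that efficient algorithms can neither reliably avoid it nor noticeably favor it.

As a result, two simple rules have optimal worst-case guarantees. The deterministic rule queries the most uncertain output. The randomized rule queries an output with probability proportional to its uncertainty. Neither rule uses the correlations between outputs.

For the second question, the factor 2 of [5] gives way to an exponential as soon as we pass to depth-two dags.

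| Graph | Best-1, deterministic ratio | Best-1, randomized ratio | Queries needed to be within a constant factor of the best $k$ |
|---|---|---|---|
| TREE(2) | 1 [5] | 1 [5] | at most $2k$ [5] |
| DAG(∧), DAG(2,∨) | 1 [5] | 1 [5] | $\Theta(2^k)$ (c) |
| balanced DAG(∨), balanced DAG | $m-1$ (a) | $2$ (b) | no function of $k$ suffices (b) |

Table 1: Summary of results. The lower bounds assume (a) P ≠ NP, (b) NP ≠ RP, (c) FPT ≠ W[1]. Entry (a) is up to an additive $o(1)$. Entry (c) concerns deterministic algorithms with a computable budget. "Balanced" is defined in Section 2.

### 1.1 Related Work

The closest work is [5]. It proves that Best-1 is PP-hard on DAG(∨), but gives no approximation lower bound for that case. Its inapproximability result for Best-1 mixes AND and OR nodes, and its hardness results for Best-$k$ allow no extra queries.

Krause and Guestrin [13] prove hardness results for observation selection in graphical models. Mahalanabis and Štefankovič [14] study the total-variance objective for Gaussian fields. In DAG(∨), the probability of an output is a two-terminal reliability. Feng and Guo [8] give an FPRAS for this quantity and show that its complement is #BIS-hard to approximate. Our reductions instead use the event that one node is reached *and* another is not, which yields NP-hardness.

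Two of our upper bounds are applications of volume sampling. The factor 2 is the rank-one case of a theorem of Deshpande, Rademacher, Vempala and Wang [7]. The $O(2^k/\varepsilon)$ bound uses the column selection theorem of Guruswami and Sinop [11] and the derandomization of Deshpande and Rademacher [6]. Our contributions are the lower bounds, which show that these guarantees are optimal for pipelines, and the deterministic bound $m-1$.

The reductions borrow several ideas. Encoding a formula by paths through its clauses goes back to Gabow, Maheshwari and Osterweil [10], and charging a path for its neighbors is the secluded path objective [4]. Lemma B.1 is a standard pruning argument from the study of membership comparable sets [3, 15]. Our Best-$k$ lower bound starts from the theorem of Karthik, Laekhanukit and Manurangsi [12] on dominating set. Foster, Karloff and Thaler [9] earlier combined covering problems with replication to prove bicriteria hardness for sparse regression.

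Randomness is known to help with other tasks whose answers cannot be verified [1, 2]. Here the effect appears in an existing optimization problem, and we determine both ratios.

## 2 Problem Statement

**Execution Graph:** We use the model of [5]. A pipeline is a dag $G$ with $n$ nodes. Each node $u$ has a label in $\{\wedge,\vee\}$ and an independent coin that comes up 1 with rational probability $p(u)$. A root is *correct* if its coin is 1. Any other node is correct if its coin is 1 and all of its parents (for ∧), or at least one of them (for ∨), are correct. Let $Y(u)$ indicate that $u$ is correct.

The outputs are the leaves $L$, and $m=|L|\ge2$. As in [5], queries are made at leaves. DAG is the class of all pipelines, and DAG(∧) and DAG(∨) are the subclasses with a single label. An argument 2 restricts directed paths to at most two nodes.

We call $G$ *balanced* if $|\Pr(Y(l)=1)-1/2|\le 1/n$ for every leaf $l$.

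**Output Uncertainty:** For $Q\subseteq L$, let

$$V(l\mid Q)=\mathbb E\big[\operatorname{Var}\big(Y(l)\mid (Y(q))_{q\in Q}\big)\big],\qquad I(Q)=\sum_{l\in L}V(l\mid Q),\qquad \mathrm{OPT}_k=\min_{|Q|\le k}I(Q).$$

This is the objective of [5] with their metric $f(p)=p(1-p)$. We write $v_l=\operatorname{Var}Y(l)$ and drop the braces around single queries. Two facts will be used repeatedly.

- **(F1)** $V(l\mid Q)\le\mathbb E(Y(l)-g)^2$ for every function $g$ of the answers.
- **(F2)** Suppose two events, each of probability at least $\alpha$, force the same answers on $Q$ and opposite values of $Y(l)$. Then $V(l\mid Q)\ge\alpha/2$.

The first is the optimality of conditional expectation. For the second, let $p_i\ge\alpha$ be the probability of seeing those answers together with $Y(l)=i$. Those answers contribute $p_0p_1/(p_0+p_1)\ge\alpha/2$.

**Problem 1 (Approximate Best-1).** *Given $G$, find a leaf $q$ with $I(q)\le\rho\cdot\mathrm{OPT}_1$.*

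**Problem 2 (Best-k with extra queries).** *Given $G$ and $k$, find a set $Q$ of at most $r(k)$ leaves with $I(Q)\le\rho\cdot\mathrm{OPT}_k$.*

We call $\rho$ the *ratio*. For randomized algorithms, both the objective and the running time are measured in expectation.

## 3 Summary of main results

Section 4 treats Best-1. On every pipeline, sampling by uncertainty has ratio 2 and the most uncertain leaf has ratio $m-1$. On balanced pipelines these give polynomial-time algorithms with ratios $2$ and $m-1+O(1/n)$. Neither ratio can be lowered by a constant, even on balanced DAG(∨), unless NP = RP or P = NP respectively.

Section 5 treats Best-$k$. On DAG(∧) and DAG(2,∨), order $2^k$ queries suffice for a constant ratio. Unless FPT = W[1], an efficient deterministic algorithm needs that many. On DAG(∨), unless NP = RP, no fixed number of queries can compete with the best two.

## 4 Best-1 Problem

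We first derive the upper bounds, which hold for any joint distribution of the leaves. We then match them on DAG(∨).

### 4.1 DAG

Let $K$ be the covariance matrix of the leaves, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$.

**Lemma 4.1.** *For every pipeline, $\mathrm{OPT}_k\ge\sum_{i\ge 2^k}\lambda_i$.*

*Proof.* Let $Y$ be the vector of leaf values, and let $M$ be its conditional expectation given the answers on $Q$, where $|Q|\le k$. The vector $M$ takes at most $2^k$ values. It therefore lies in an affine subspace of dimension at most $2^k-1$, which also contains $\mathbb EY$. Let $\Pi$ be the orthogonal projection onto the directions perpendicular to this subspace. Then

$$I(Q)=\mathbb E\|Y-M\|^2\ge\mathbb E\|\Pi(Y-\mathbb EY)\|^2=\operatorname{tr}(\Pi K).$$

The last quantity is at least the sum of the $\operatorname{rank}\Pi$ smallest eigenvalues of $K$, and $\operatorname{rank}\Pi\ge m-2^k+1$. □

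For non-constant Boolean variables $A,B$, let $\delta(A,B)=1-\operatorname{Corr}(A,B)^2$. Every function of one Boolean variable is affine. Hence, for non-constant leaves,

$$V(l\mid q)=v_l-K_{lq}^2/v_q=v_l\,\delta(l,q),\tag{1}$$

where $\delta(l,q)$ abbreviates $\delta(Y(l),Y(q))$.

**Sampling by Uncertainty:** Let $T=I(\emptyset)=\operatorname{tr}K>0$, and pick $q$ with probability $v_q/T$. By (1) and Lemma 4.1,

$$\mathbb E\,I(q)=T-\frac{\sum_i\lambda_i^2}{T}\le T-\frac{\lambda_1^2}{T}\le2(T-\lambda_1)\le 2\,\mathrm{OPT}_1.$$

We do not need to compute the $v_q$. Draw a uniform leaf, simulate the pipeline twice, and accept the leaf if the two runs disagree on it. Otherwise repeat. One round accepts $q$ with probability $2v_q/m$. This proves the following.

**Theorem 4.2.** *On every $G\in$ DAG with $I(\emptyset)>0$, a randomized algorithm achieves ratio 2 using $m/I(\emptyset)$ simulations in expectation. In particular, it runs in polynomial time on balanced pipelines.*

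**Querying the Most Uncertain Leaf:** For the deterministic rule we need a relaxed triangle inequality, proved in Appendix B.1.

**Lemma 4.3.** *For non-constant Boolean variables, $\delta(A,C)\le2\delta(A,B)+\delta(B,C)$.*

Let $q$ be a non-constant leaf and $o$ an optimal leaf. If $o=q$ or $o$ is constant, then $q$ is optimal. Otherwise, summing over non-constant leaves,

$$I(q)=v_o\delta(o,q)+\sum_{l\ne o,q}v_l\delta(l,q)\le\Big(\sum_{l\ne q}v_l\Big)\delta(o,q)+2\sum_{l\ne o,q}v_l\delta(l,o).$$

Compare this with $\mathrm{OPT}_1=v_q\delta(o,q)+\sum_{l\ne o,q}v_l\delta(l,o)$. The first term has grown by a factor of at most $(m-1)\max_lv_l/v_q$. The second has doubled, and it is present only if $m-1\ge2$. We obtain:

**Theorem 4.4.** *Every non-constant leaf $q$ satisfies*

$$I(q)\le(m-1)\,\frac{\max_l v_l}{v_q}\,\mathrm{OPT}_1.$$

*So a leaf of maximum variance has ratio $m-1$. In a balanced pipeline, where all $v_l\in[1/4-1/n^2,\,1/4]$, every leaf has ratio $m-1+O(1/n)$.*

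### 4.2 DAG(∨)

The next three results hold for every $\varepsilon\in(0,1)$, on balanced pipelines in DAG(∨) whose node probabilities are all $1/2$ or $1$.

**Theorem 4.5 (Deterministic lower bound).** *Unless P = NP, no deterministic polynomial-time algorithm for Best-1 has ratio $m-1-\varepsilon$, for any fixed number $m\ge3$ of leaves. When $m$ is unrestricted, none has ratio $n^{1-\varepsilon}$.*

**Theorem 4.6 (Randomized lower bound).** *Unless NP = RP, no randomized polynomial-time algorithm for Best-1 has ratio $2-\varepsilon$.*

The proofs start from $m$ formulas and build two pipelines. If exactly one formula is satisfiable, the pipelines behave like the two parts of Example 1.1, and that formula marks the exceptional output. Beating either ratio lets us discard one formula without losing the only satisfiable one, which is enough to solve SAT. Details are in Appendices B.2–B.4.

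One might hope to derandomize Theorem 4.2 by comparing candidate leaves. However, their values cannot be estimated.

**Proposition 4.7.** *Estimating the number $\mathrm{OPT}_1$ within a factor $2^{n^{1-\varepsilon}}$ is NP-hard.*

## 5 Best-K

### 5.1 DAG(∧) and DAG(2,∨)

In these classes, the joint distribution of any two leaves can be computed in polynomial time [5, Section 4], and hence so can $K$. By (F1), $I(Q)$ is at most the error of the best affine prediction from $Q$. By Lemma 4.1, $\mathrm{OPT}_k$ is at least the error of the best approximation of rank $2^k-1$. Column selection [11] relates these two errors. Appendix B.5 gives the argument in terms of $K$.

**Theorem 5.1.** *Given $G$ in DAG(∧) or DAG(2,∨) and an integer $r\ge2^k-1$, we can find in deterministic polynomial time at most $r$ leaves $Q$ with*

$$I(Q)\le\frac{r+1}{r+2-2^k}\,\mathrm{OPT}_k.$$

*In particular, $r=\lceil(1+1/\varepsilon)2^k\rceil$ gives ratio $1+\varepsilon$.*

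This algorithm sees only pairwise correlations, so its exponential budget may look wasteful. It is in fact optimal up to a constant factor.

**Theorem 5.2 (Exponentially many queries are necessary).** *Let $r(k)\ge1$ be a computable integer function with $\inf_k r(k)/2^k=0$, and let $\varepsilon\in(0,1)$. Unless FPT = W[1], no deterministic algorithm achieves ratio $n^{1-\varepsilon}$ with $r(k)$ queries in time $g(k)\cdot\mathrm{poly}(|G|)$, for any computable $g$. This holds on each of DAG(2,∧) and DAG(2,∨).*

The reduction, in Appendix B.6, creates almost $2^{k-h}$ groups of outputs. All of them can be resolved by $k-h$ "address" queries together with $h$ queries that form a dominating set. An algorithm that finds no dominating set must query every group separately.

### 5.2 DAG(∨)

Once OR pipelines may be deep, extra queries no longer suffice.

**Theorem 5.3.** *Fix $r\ge2$ and $\varepsilon\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm finds at most $r$ leaves $Q$ with $\mathbb E\,I(Q)\le2^{n^{1-\varepsilon}}\mathrm{OPT}_2$. This holds even on balanced pipelines in DAG(∨) with only $r+1$ leaves.*

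The proof is in Appendix B.7. In particular, Theorem 4.2 has no analogue for two queries.

## 6 Conclusion

Under standard complexity assumptions, we determined the randomized and deterministic approximation thresholds of Best-1 on balanced pipelines. We also determined, up to a constant factor, the number of queries needed to compete with the best $k$ on DAG(∧) and DAG(2,∨). Two questions are left open here: the optimal dependence on $\varepsilon$ in Theorem 5.1, and the best randomized ratio for Best-1 on DAG(∨) when $I(\emptyset)$ is superpolynomially small.

## References

[1] S. Aaronson, H. Buhrman, and W. Kretschmer. A qubit, a coin, and an advice string walk into a relational problem. In *ITCS*, 2024.

[2] B. Bauwens and M. Zimand. Linear list-approximation for short programs (or the power of a few random bits). In *CCC*, 2014.

[3] R. Beigel, M. Kummer, and F. Stephan. Approximable sets. *Information and Computation*, 1995.

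[4] S. Chechik, M. P. Johnson, M. Parter, and D. Peleg. Secluded connectivity problems. In *ESA*, 2013.

[5] N. Dalvi, A. Parameswaran, and V. Rastogi. Minimizing uncertainty in pipelines. In *NIPS*, 2012.

[6] A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. In *FOCS*, 2010.

[7] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

[8] W. Feng and H. Guo. An FPRAS for two terminal reliability in directed acyclic graphs. arXiv:2310.00938.

[9] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *COLT*, 2015.

[10] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Software Engineering*, 1976.

[11] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

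[12] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM*, 2019.

[13] A. Krause and C. Guestrin. Optimal value of information in graphical models. *JAIR*, 2009.

[14] S. Mahalanabis and D. Štefankovič. Subset selection for Gaussian Markov random fields. arXiv:1209.5991.

[15] M. Ogihara. Polynomial-time membership comparable sets. *SIAM J. Comput.*, 1995.

## A Discussion

**Size of the Optimum:** In our hard instances for DAG(∨), the initial uncertainty is about $m/4$, but the optimum is superpolynomially small. For Theorem 4.6 this is unavoidable. The quantity $V(l\mid q)$ is a sum of two terms of the form $p_0p_1/(p_0+p_1)$, each 1-Lipschitz in each argument. Simulation therefore estimates every $I(q)$ to any inverse-polynomial additive error. The instances of Theorem 5.2 are different: their gap is inverse-polynomial in $n$.

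**Incremental Selection:** Best-1 is the incremental problem of [5] with no earlier answers, so our Best-1 lower bounds apply to that problem too.

## B Proofs

### B.1 The Relaxed Triangle Inequality

Write $v_A,v_B,v_C$ for the variances, and let $\beta=\Pr(B=1)$. After multiplying by $v_B$, Lemma 4.3 states that

$$\frac{2\operatorname{Cov}(A,B)^2}{v_A}+\frac{\operatorname{Cov}(C,B)^2}{v_C}-\big(2+\operatorname{Corr}(A,C)^2\big)\beta(1-\beta)\le0.\tag{2}$$

Fix the joint law of $(A,C)$. Both covariances and $\beta$ are linear in the four numbers $\Pr(B=1\mid A=a,C=c)$, so the left side of (2) is convex in them. It therefore suffices to check the vertices of $[0,1]^4$, where $B$ is a Boolean function of $(A,C)$.

If $B$ is almost surely constant, the left side is 0. Otherwise, since $\delta$ is unchanged by complementing a variable, we may assume that $B$ is $A$, $C$, $A\oplus C$ or $A\wedge C$. The first two cases are immediate.

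Let $w,x,y,z$ be the probabilities of $(A,C)=(1,1),(1,0),(0,1),(0,0)$. By (1), $v_A\delta(A,C)=\frac{wy}{w+y}+\frac{xz}{x+z}$. Hence

$$\delta(A,C)=\frac{e}{v_Av_C},\qquad e=wxy+wxz+wyz+xyz.\tag{3}$$

**Case $B=A\oplus C$.** The three pairs of variables have the same four cell probabilities, up to order, and so the same $e$. By (3), it suffices to show $v_B\le v_A+v_C$. Twice the variance of a Boolean variable is the probability that two independent samples differ. If two samples differ on $B$, then they differ on $A$ or on $C$, which gives the inequality.

**Case $B=A\wedge C$.** Let $\sigma=x+y+z$. Applying (3) to the other two pairs gives

$$\delta(A,B)=\frac{x}{(w+x)\sigma},\qquad\delta(B,C)=\frac{y}{(w+y)\sigma}.$$

After clearing denominators, we must show

$$w\sigma(xy+yz+zx)+\sigma xyz\le\big(w(2x+y)+3xy\big)(x+z)(y+z).$$

For the terms containing $w$,

$$\sigma(xy+yz+zx)=(x+y)(x+z)(y+z)+xyz\le(2x+y)(x+z)(y+z).$$

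For the others, $\sigma z\le(x+z)(y+z)$. □

### B.2 Pruning a List of Formulas

An *$(m,s)$-list* consists of CNF formulas $\varphi_1,\dots,\varphi_m$ over common variables $x_1,\dots,x_\nu$, where $\nu\ge1$. Each formula has no empty clause, has at most $s$ literal occurrences, and contains all the clauses $x_i\vee\neg x_i$. An index $a$ is *safe* unless $\varphi_a$ is the only satisfiable formula in the list.

**Lemma B.1.** *Let $m\ge2$ be a constant or a fixed integer power of $s$. Suppose that, for all large $s$, a safe index of any $(m,s)$-list can be found in time $\mathrm{poly}(s)$. Then P = NP. If the procedure is randomized and errs with probability at most $2^{-s}$, then NP = RP.*

*Proof.* Let $\varphi$ be a SAT instance without empty clauses. Add the clauses $x_i\vee\neg x_i$. Choose $s$ large enough for the hypothesis and at least $\nu$ more than the number of literal occurrences.

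For $i=0,\dots,\nu$, we maintain fewer than $m$ assignments to $x_1,\dots,x_i$. The invariant is that, if $\varphi$ is satisfiable, one of them extends to a satisfying assignment. To advance $i$, extend each assignment in both ways. While at least $m$ assignments remain, take $m$ of them, encode each as $\varphi$ plus unit clauses, and delete one with a safe index. This preserves the invariant.

At the end, accept if a surviving assignment satisfies $\varphi$. There are at most $\nu m$ calls. In the randomized case an unsatisfiable formula is never accepted, and the total error is at most $\nu m2^{-s}\le1/4$ for large $s$. Stopping at four times the bound on the expected running time adds error at most $1/4$. □

### B.3 The Construction in DAG(∨)

**One formula.** Fix an integer $R$ and a formula $\varphi$ from an $(m,s)$-list. Its gadget has the following ∨ nodes.

- A *starting path* of $R$ nodes, each with probability $1/2$.
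- One node of probability $1/2$ for each literal occurrence. Occurrences in the first clause have the end of the starting path as their parent. Occurrences in a later clause have all occurrences of the preceding clause as parents.
- A node $t$ of probability 1, whose parents are the occurrences in the last clause.
- For each of the $2\nu$ literals, $R$ *guards* of probability $1/2$. The parents of a guard are all occurrences of its literal.
- A node $b$ of probability 1, whose parents are all the guards.

The gadget has $O(sR)$ nodes. We identify a node with the event that it is correct. Let $\theta=2^{-R(\nu+1)}$.

**Lemma B.2.** *If $\varphi$ is satisfiable, then $\Pr(t\wedge\neg b)\ge2^{-s}\theta$. Otherwise, $\Pr(t\wedge\neg b)\le2^{-R}\theta$.*

*Proof.* The event $t$ requires the whole starting path to be correct, which has probability $2^{-R}$. Condition on this and on the coins of the occurrence nodes. Let $\Lambda$ be the set of literals that have a correct occurrence. Then $\neg b$ has conditional probability $2^{-R|\Lambda|}$.

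If $t$ is correct, every clause has a correct occurrence. The clauses $x_i\vee\neg x_i$ then force $|\Lambda|\ge\nu$, and equality means that $\Lambda$ is a satisfying assignment. For unsatisfiable $\varphi$, the event $t$ thus implies $|\Lambda|\ge\nu+1$. This gives the second bound.

For satisfiable $\varphi$, fix a satisfying assignment and one true occurrence in each clause. With probability at least $2^{-s}$, exactly these occurrence coins come up 1. Then $t$ is correct and $|\Lambda|=\nu$. □

**The two pipelines.** Take disjoint gadgets for $\varphi_1,\dots,\varphi_m$, with nodes $t_a,b_a$, and add a root $z$ of probability $1/2$. Add ∨ leaves $1,\dots,m$ of probability 1. Every leaf has the parents $z,b_1,\dots,b_m$, and one more parent as follows.

- In $G_{\rm out}$, the extra parent of leaf $a$ is $t_a$.
- In $G_{\rm cen}$, it is the end of a private path of $j$ ∨ nodes of probability $1/2$. The first node of this path has parents $\{t_{a'}:a'\ne a\}$. Here $j$ is a constant, and we put $\gamma=2^{-j}$.

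Both graphs have exactly $m$ leaves and $n=O(msR)$ nodes.

We always take $m$ and $R$ polynomially bounded in $s$, with $R\ge3s$ and $s$ large. With $\eta=2^{-R/2}$, we then have

$$m2^{s+1-R}\le\eta\le1/n.\tag{4}$$

All leaves equal $Y(z)$ unless some starting path is entirely correct. That has probability at most $m2^{-R}\le\eta$. So both pipelines are balanced, whatever the formulas are.

**Uncertainty and disagreement.** Let $d(l,q)=\Pr(Y(l)\ne Y(q))\le\eta$. For $y\in\{0,1\}$, put $\pi_y=\Pr(Y(q)=y)\ge1/4$ and $\alpha_y=\Pr(Y(l)\ne y\mid Y(q)=y)\le4\eta$. Then

$$d(l,q)=\sum_y\pi_y\alpha_y,\qquad V(l\mid q)=\sum_y\pi_y\alpha_y(1-\alpha_y).$$

Therefore

$$(1-4\eta)\sum_l d(l,q)\le I(q)\le\sum_l d(l,q).\tag{5}$$

**Exactly one satisfiable formula.** Let $Z$ be the event that $z,b_1,\dots,b_m$ are all incorrect. Outside $Z$, all leaves are correct. Let $\mu_a=\Pr(Z\wedge t_a)$. The gadgets are independent and $\Pr(b_a)\le2^{-R}$, so

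$$\tfrac14\Pr(t_a\wedge\neg b_a)\le\mu_a\le\tfrac12\Pr(t_a\wedge\neg b_a).\tag{6}$$

Suppose that only $\varphi_*$ is satisfiable, and write $\mu=\mu_*$, so that $0<\mu\le\eta$. Lemma B.2, (4) and (6) give

$$\sum_{a\ne*}\mu_a\le m2^{-R-1}\theta\le m2^{s+1-R}\mu\le\eta\mu.\tag{7}$$

Imagine forcing every $t_a$ with $a\ne*$ to be incorrect. By (7), this changes the vector of leaf values with probability at most $\eta\mu$.

After the change, leaves can disagree only on the event $Z\wedge t_*$. On this event, leaf $*$ is the only correct leaf of $G_{\rm out}$. In $G_{\rm cen}$, leaf $*$ is incorrect and the others are correct independently with probability $\gamma$. So, for distinct $a,a'\ne*$, the following values are accurate to within $\pm\eta\mu$:

$$\begin{array}{c|cc}&d(a,*)&d(a,a')\\\hline G_{\rm out}&\mu&0\\G_{\rm cen}&\gamma\mu&2\gamma(1-\gamma)\mu\end{array}\tag{8}$$

When looking for a safe index, we need only consider lists with exactly one satisfiable formula. In any other list, every index is safe.

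### B.4 Best-1: DAG(∨)

**Proof of Theorem 4.5.** Use $G_{\rm out}$ with $R=3s$. By (5) and (8), for $a\ne*$,

$$\mathrm{OPT}_1\le I(a)\le(1+m\eta)\mu,\qquad I(*)\ge(m-1)(1-4\eta)(1-\eta)\mu.$$

The quotient of these two bounds is at least $m-1-m(m+5)\eta$, and $m(m+5)\eta\to0$ as $s$ grows. So, for large $s$, an algorithm of ratio $m-1-\varepsilon$ never returns $*$. Its output is a safe index, and Lemma B.1 gives P = NP.

For the second claim, take $m=s^c$ for an integer $c$ with $(c+2)(1-\varepsilon)<c$. Then $n=O(s^{c+2})$, so $n^{1-\varepsilon}<m-2$ for large $s$. The same argument applies. □

**Proof of Theorem 4.6.** Use $G_{\rm cen}$ with $R=3s$, $m=\lceil8/\varepsilon\rceil$ and $\gamma\le\varepsilon/32$. For large $s$ we have $\eta\le\gamma^2$, and hence $4\eta\le\gamma$. By (5) and (8),

$$\mathrm{OPT}_1\le I(*)\le J:=(m-1)(1+\gamma)\gamma\mu.$$

For $a\ne*$,

$$I(a)\ge(1-\gamma)\big[(1-\gamma)+(m-2)(2-3\gamma)\big]\gamma\mu\ge(2m-3)(1-3\gamma)\gamma\mu.$$

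It follows that

$$I(a)\ge\Big(2-\frac1{m-1}\Big)(1-4\gamma)J\ge(2-\varepsilon/2)J.$$

Suppose an algorithm of ratio $2-\varepsilon$ returns $*$ with probability $\pi$. Then $(1-\pi)(2-\varepsilon/2)\le2-\varepsilon$, which gives $\pi\ge\varepsilon/4\ge2/m$.

Run the algorithm $m^2s$ times and return a least frequent index among $1,\dots,m$. Its frequency is at most $1/m$. By Hoeffding's inequality, it is $*$ with probability at most $e^{-2s}$. Lemma B.1 gives NP = RP. □

**Proof of Proposition 4.7.** Use $G_{\rm out}$ with $m=2$, where $\varphi_1$ is the input formula and $\varphi_2$ is unsatisfiable. If $\varphi_1$ is satisfiable, then (5), (6) and (8) give

$$\mathrm{OPT}_1\ge\mu/2\ge2^{-s-3}\theta.$$

Otherwise, $\mathrm{OPT}_1\le d(1,2)\le\mu_1+\mu_2\le2^{-R}\theta$.

Take $R=s^c$ for an integer $c\ge2$ with $(c+1)(1-\varepsilon)<c$. Then $n^{1-\varepsilon}=o(R)$. For large $s$, the gap $2^{R-s-3}$ exceeds the square of $2^{n^{1-\varepsilon}}$, so an estimate decides satisfiability. □

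### B.5 Best-k: The Upper Bound

We prove Theorem 5.1 by the method of [6, 11], working directly with the rational matrix $K$.

If $\operatorname{rank}K\le r$, query leaves that index a basis of its columns. Every leaf is almost surely an affine function of these, so $I(Q)=0$. Assume from now on that $\operatorname{rank}K>r$.

For $Q\subseteq L$, let $F_i(Q)$ be the sum of the principal minors $\det K_S$ over all $S\supseteq Q$ of size $i$. This is the coefficient of $x^{m-i}$ in $\det(K+xD)$, where $D$ is the diagonal indicator matrix of $L\setminus Q$. It is therefore computable in polynomial time. When $F_r(Q)>0$, define

$$\Psi(Q)=(r+1-|Q|)\,\frac{F_{r+1}(Q)}{F_r(Q)}.$$

Counting each $S$ once per element of $S\setminus Q$ gives $\sum_{l\notin Q}F_i(Q\cup\{l\})=(i-|Q|)F_i(Q)$. So, for $|Q|<r$,

$$\Psi(Q)=(r-|Q|)\,\frac{\sum_{l\notin Q}F_{r+1}(Q\cup\{l\})}{\sum_{l\notin Q}F_r(Q\cup\{l\})}.$$

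All terms are nonnegative, so some $l$ has $F_r(Q\cup\{l\})>0$ and $\Psi(Q\cup\{l\})\le\Psi(Q)$. Starting from $\emptyset$, add such leaves until $|Q|=r$. At that point,

$$\Psi(Q)=\sum_{l\notin Q}\frac{\det K_{Q\cup\{l\}}}{\det K_Q}.$$

By the Schur complement formula, each summand is the mean squared error of the best affine predictor of $Y(l)$ from the answers. By (F1), $I(Q)\le\Psi(Q)\le\Psi(\emptyset)$.

Finally, $\Psi(\emptyset)=(r+1)e_{r+1}/e_r$, where $e_i$ is the $i$th elementary symmetric polynomial in the eigenvalues. Any $r+1$ indices include at least $r+2-2^k$ that are at least $2^k$. Comparing monomials gives

$$(r+2-2^k)\,e_{r+1}\le e_r\sum_{i\ge2^k}\lambda_i.$$

Lemma 4.1 completes the proof. □

### B.6 Best-k: The Lower Bound

We use the following result of Karthik, Laekhanukit and Manurangsi [12].

**Theorem B.3.** *Unless FPT = W[1], there is no algorithm with the following property, for any computable functions $F$ and $T$. Given a graph with a dominating set of size $h$, it finds a dominating set of size at most $F(h)$, in time $T(h)$ times a polynomial in the size of the graph.*

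**Construction.** Let the graph have vertex set $U$. Search for a $k$ with $r(k)+2\le2^{k-h}$. One exists by the hypothesis on $r$, and it is a computable function of $h$. Put $j=k-h\ge2$ and $W=\{0,1\}^j\setminus\{0\}$, so that $|W|>r(k)$. Set

$$N=|W|(|U|+1),\qquad H=(13N^3)^{\lceil1/\varepsilon\rceil},\qquad p=\frac1{HN^3}.$$

The pipeline has $N$ roots $x_{w,u}$ of probability $p$, for $w\in W$ and $u\in U\cup\{\star\}$. Its leaves are ∨ nodes of probability 1, of three kinds.

- For each $i\le j$, an *address leaf* whose parents are all $x_{w,u}$ with $w_i=1$.
- For each $y\in U$, a *vertex leaf* whose parents are all $x_{w,u}$ such that $u\in U$ is equal or adjacent to $y$.
- For each $w\in W$, a *group* of $H$ leaves whose only parent is $x_{w,\star}$.

Every root has an address leaf as a child. The pipeline is in DAG(2,∨), and $n\le3HN$.

**A small dominating set gives small uncertainty.** Query all address leaves and the vertex leaves of a dominating set of size $h$. This uses $k$ queries. We bound the uncertainty using (F1).

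Predict 0 for every address and vertex leaf. Each such prediction is wrong with probability at most $Np$.

Predict 1 for the leaves of group $w$ exactly when the address answers spell $w$ and all vertex answers are 0. These predictions are right whenever at most one root is correct:

- If no root is correct, the address is $0\notin W$.
- If only $x_{w,\star}$ is correct, the address is $w$ and all vertex answers are 0.
- If only $x_{w,u}$ is correct, with $u\in U$, then some queried vertex leaf answers 1.

Two or more roots are correct with probability at most $(Np)^2$. Since $j+|U|\le N-1$,

$$\mathrm{OPT}_k\le(j+|U|)Np+H|W|(Np)^2\le(N-1)Np+p\le N^2p.\tag{9}$$

**Small uncertainty reveals a dominating set.** Let $|Q|\le r(k)$. Since $|W|>r(k)$, some group $w$ contains no queried leaf. Suppose that the vertices whose leaves lie in $Q$ fail to dominate some $u\in U$.

Consider the two outcomes in which the only correct root is $x_{w,\star}$, or is $x_{w,u}$. In both, the address leaves spell $w$ and every other queried leaf is incorrect. They disagree on all leaves of group $w$. Each has probability $p(1-p)^{N-1}\ge p/2$. By (F2),

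$$I(Q)\ge Hp/4.\tag{10}$$

**Proof of Theorem 5.2.** Suppose the graph has a dominating set of size $h$. By (9), an algorithm of ratio $n^{1-\varepsilon}$ returns a set $Q$ with

$$I(Q)\le(3HN)^{1-\varepsilon}N^2p\le3N^3H^{-\varepsilon}\cdot Hp\le\tfrac3{13}Hp<Hp/4.$$

By (10), the vertex leaves in $Q$ form a dominating set of size at most $r(k)$. This bound is a computable function of $h$. The total running time is a computable function of $h$ times a polynomial in $|U|$. Theorem B.3 gives FPT = W[1].

For DAG(2,∧), change all labels to ∧ and all root probabilities to $1-p$, as in [5, Theorem B.3]. This complements every leaf, so $I$ is unchanged. □

### B.7 Best-k: DAG(∨)

**Proof of Theorem 5.3.** Use $G_{\rm out}$ with $m=r+1$ and $R=s^c$, for an integer $c\ge2$ with $(c+1)(1-\varepsilon)<c$. Then $n^{1-\varepsilon}=o(R)$. Suppose that only $\varphi_*$ is satisfiable.

Query $*$ and one other leaf $a$, and predict all remaining leaves by $Y(a)$. By (F1) and (8), $\mathrm{OPT}_2\le m\eta\mu$.

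Now let $Q$ omit $*$. By (7), leaf $*$ is the only correct leaf with probability at least $(1-\eta)\mu\ge\mu/2$. No leaf is correct with probability at least $1/2-\eta\ge\mu/2$. These two events give the same answers on $Q$, so $I(Q)\ge\mu/4$ by (F2).

An algorithm with the stated guarantee therefore omits $*$ with probability at most

$$4m\eta\,2^{n^{1-\varepsilon}}=4m\,2^{\,n^{1-\varepsilon}-R/2}\le2^{-s}$$

for large $s$. It omits at least one of the $r+1$ leaves. Returning an omitted leaf gives a safe index except with probability $2^{-s}$, and Lemma B.1 gives NP = RP. □
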